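# Optimal size of sign-based integer linear programming formulations for clique partitioning with random edge signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concise Integer Linear Programming (ILP) formulations of the Clique Partitioning Problem (CPP) discard transitivity constraints according to the signs of the edge weights. Koshimura et al. (Constraints, 27, 99–115, 2022) estimated the size of their formulations for independent random signs. We determine how far these sizes can be reduced by any set of transitivity constraints that preserves the optimal value for all weights with the given signs. Let each edge be positive, negative, or zero with fixed probabilities $p>0$, $q>0$, and $1-p-q$. With high probability, the minimum number of constraints on $n$ vertices is $(\min\{3p,\,2p+q\}+o(1))\binom n3$. Hence the formulations $\mathrm{CP}^*$ and $\mathrm{ACP}^*$ of Koshimura et al. are asymptotically smallest in this class exactly when $p\le q$. For $p>q$, an explicit formulation attains the smaller bound. When $q(2-p)>1$, we also prove that $\mathrm{ACP}^*$ is within $O(n^2\log^2n)$ constraints of the minimum, so that even its second-order saving, of order $n^{5/2}$, is the best possible in the class.

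**Keywords** Clique partitioning problem · Integer linear programming · Transitivity constraints · Lower bounds

## 1 Introduction

In a Clique Partitioning Problem (CPP), we divide the vertices of an edge-weighted complete graph into clusters so that the total weight inside the clusters is as large as possible. Correlation clustering, community detection, group technology, and coalition structure generation all lead to this problem [8].

The standard Integer Linear Programming (ILP) formulation, due to Grötschel and Wakabayashi [6], has $3\binom n3$ transitivity constraints. Dinh and Thai [3] showed that many of them are unnecessary for modularity maximization. Miyauchi and Sukegawa [9] and Miyauchi et al. [10] obtained reductions for a general CPP from the signs of the weights.

Koshimura et al. [8] removed up to about half of the remaining constraints. If edges are positive independently with probability $p$, their formulation $\mathrm{CP}^*(G)$ has about $3p\binom n3$ constraints. Their adaptive formulation $\mathrm{ACP}^*(G)$ saves a further $\Theta(n^{5/2})$.

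Recently, Sukegawa [12] gave a reduction that also uses the magnitudes of the weights and is incomparable with that of [8]. He asked for formulations suited to instances with many positive edges, and for reductions that use global structure. To our knowledge, these works give no lower bounds on the number of constraints.

In this paper, we determine the limit of sign-based reduction in the random model of [8]. We allow any set of transitivity constraints that preserves the optimal value for all weights with the given signs. The set may depend on the entire sign pattern and may take unlimited time to find. For fixed probabilities $p,q>0$ of positive and negative edges, the following hold with high probability.

**Leading term** (Theorem 1): The minimum size is $(\min\{3p,\,2p+q\}+o(1))\binom n3$. Thus $\mathrm{CP}^*(G)$ can be improved by a constant factor if and only if $p>q$. In both regimes a local rule attains the leading term, so global information about the signs does not improve it.

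**Second-order term** (Theorem 2): If $q(2-p)>1$, the minimum size is $|\mathrm{ACP}^*(G)|-O(n^2\log^2n)$. Without zero edges, this condition is $p<(3-\sqrt5)/2\approx0.38$.

The lower bounds do not cover formulations that rely on the magnitudes of the weights, on other inequalities, or on additional variables.

## 2 Model

An instance is a complete graph $G=(V,E,w)$ with $V=\{1,\dots,n\}$ and $w:E\to\mathbb R$. Its *sign pattern* $\sigma$ gives the sign $\sigma_{st}\in\{+,0,-\}$ of each weight. Let $N(s)=\{m:\sigma_{sm}=+\}$.

The standard formulation $\mathrm P(G)$ maximizes $w\cdot x$ over $x\in\{0,1\}^E$ subject to

$$x_{sm}+x_{mt}-x_{st}\le1\qquad(s,m,t\text{ distinct}).$$

We denote this constraint by $(s,t;m)=(t,s;m)$ and call $m$ its *pivot*.

A set $S$ of these constraints is *exact* for $\sigma$ if, for every $w$ with sign pattern $\sigma$, keeping only $S$ leaves the optimal value unchanged. Constraints outside $S$ are *omitted*. Let $\mu(\sigma)$ be the minimum size of an exact set. Since only the value must be preserved, lower bounds on $\mu$ apply with or without post-processing.

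Throughout, we fix $p,q>0$ with $p+q\le1$ and put $r=1-p$. Let $\rho_+=p$, $\rho_-=q$, and $\rho_0=1-p-q$. In the *random model*, the signs are independent with distribution $\rho$. "With high probability" means with probability tending to 1 as $n\to\infty$.

For $A,B\subseteq V$, let $e_\alpha(A,B)$ count the pairs $(u,v)\in A\times B$ with $u\ne v$ and $\sigma_{uv}=\alpha$. A sequence of sign patterns is *quasirandom* if

$$\max_{\alpha,A,B}\bigl|e_\alpha(A,B)-\rho_\alpha|A||B|\bigr|=o(n^2).\tag{1}$$

We need the following standard estimate.

**Lemma 1** *Fix $0<\eta<1$ and let $L=\lceil48\eta^{-2}\ln n\rceil$. In the random model, with high probability, $|e_\alpha(A,B)-\rho_\alpha|A||B||<\eta|A||B|$ for all $\alpha$ and all $A,B$ of size at least $L$.*

**Proof** The count is a sum of at most $|A||B|$ independent variables in $[0,2]$. Its mean is within $|A\cap B|\le\eta|A||B|/2$ of $\rho_\alpha|A||B|$. By Hoeffding's inequality, the estimate fails with probability at most $2\exp(-\eta^2|A||B|/8)\le2n^{-3(|A|+|B|)}$. A union bound completes the proof. □

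## 3 Existing concise ILP formulations

The formulation $\mathrm{RP}^*(G)$ [10] keeps $(s,t;m)$ when $m\in N(s)\cup N(t)$.

Koshimura et al. [8] select one endpoint of each edge $st$, say $s$, and keep $(s,t;m)$ only when $m\in N(s)$. In $\mathrm{CP}^*(G)$ the selected endpoint has the larger index. In $\mathrm{ACP}^*(G)$ it has the smaller number of positive edges. Hence

$$|\mathrm{ACP}^*(G)|=\sum_{s<t}b_{st},\qquad b_{st}=\min\{|N(s)\setminus\{t\}|,\ |N(t)\setminus\{s\}|\}.\tag{2}$$

All three sets are exact [8, 10]. Without zero edges, they coincide with the unstarred formulations $\mathrm{RP}(G)$, $\mathrm{CP}(G)$, and $\mathrm{ACP}(G)$.

Bounding each minimum by an average shows that (2) is at most $n-1$ times the number of positive edges. For quasirandom patterns, therefore,

$$\mu(\sigma)\le|\mathrm{ACP}^*(G)|\le(3p+o(1))\tbinom n3.\tag{3}$$

## 4 Smallest sign-based formulations

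### 4.1 Overview of the main idea

We first characterize exactness. The criterion rests on the known role of cycles with exactly one negative edge in correlation clustering [2]. Its sufficiency uses the post-processing of [10].

**Lemma 2** *A set $S$ is exact if and only if every $x\in\{0,1\}^E$ satisfying $S$ has the following property: whenever the ends of a negative edge $st$ are joined by a path of positive edges on which $x=1$, we have $x_{st}=1$.*

**Proof** Suppose the property holds and $x$ satisfies $S$. Let $x'$ be the vector of the partition into the connected components formed by the positive edges with $x=1$. Then $x'\ge x$ on positive edges and $x'\le x$ on negative edges. Thus $w\cdot x'\ge w\cdot x$, and $S$ is exact.

Conversely, suppose the property fails for $x$, $st$, and a path with $k$ edges. Give weight $1$ to the path edges and $-1$ to $st$. Give every other edge weight $0$ or $\pm n^{-2}$, according to its sign. Then $w\cdot x>k-\frac12$. A partition either cuts a path edge or joins $s$ and $t$, so its value is below $k-\frac12$. □

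Our lower bounds use one kind of obstruction. A *chain* is a sequence of disjoint nonempty vertex sets $B_1,\dots,B_\ell$, called *blocks*, with $\ell\ge3$, such that:

(i) every edge inside a block is positive;

(ii) any two consecutive blocks are joined by at least one positive edge;

(iii) $B_1$ and $B_\ell$ are joined by at least one negative edge;

(iv) $(u,v;m)$ is omitted whenever $u\in B_{h-1}$, $m\in B_h$, and $v\in B_{h+1}$ for some $h$.

**Lemma 3** *An exact set admits no chain.*

**Proof** Given a chain, set $x_{uv}=1$ exactly when $u$ and $v$ lie in the same block or in consecutive blocks. This vector violates only the constraints in (iv). By (i)–(iii), it fails the criterion of Lemma 2. □

**Example 1** Let $s,m,m',t$ be a positive path and let $st$ be negative. An exact set must contain $(s,t;m)$ or $(s,t;m')$. Otherwise $\{s\},\{m,m'\},\{t\}$ is a chain.

Example 1 controls the constraints $(s,t;m)$ with $st$ negative. The difficulty is that keeping more of these allows us to omit constraints with $st$ non-negative. Section 4.2 makes this trade and gains when $p>q$. Sections 4.3 and 4.4 show that no trade gives a better leading term. Section 4.5 treats the second-order term by a separate argument.

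### 4.2 OP\*(G)

The *ordered* formulation $\mathrm{OP}^*(G)$ keeps the following constraints for each $i<j<k$:

$$\begin{aligned}
x_{ij}+x_{jk}-x_{ik}&\le1&&\text{if }w_{jk}>0,\\
-x_{ij}+x_{jk}+x_{ik}&\le1&&\text{if }w_{jk}>0,\\
x_{ij}-x_{jk}+x_{ik}&\le1&&\text{if }w_{jk}<0.
\end{aligned}$$

As in formulations with representative variables [1], the smallest vertex stands for its cluster. Here no new variable is needed.

**Lemma 4** *The constraint set of $\mathrm{OP}^*(G)$ is exact. For quasirandom patterns, its size is $(2p+q+o(1))\binom n3$.*

**Proof** Take a path as in Lemma 2, and let $i$ be its smallest vertex. Moving along the path away from $i$, the first two families give $x_{iv}=1$ for every other vertex $v$ on it. If $i\in\{s,t\}$, we are done. Otherwise the third family gives $x_{st}=1$.

By (1), the triples with smallest vertex $i$ contribute $(2p+q)\binom{n-i}2+o(n^2)$ constraints, uniformly in $i$. Summing over $i$ gives the size. □

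### 4.3 Reduction to templates

Let $\Sigma=\{\alpha:\rho_\alpha>0\}$ and $\Sigma'=\Sigma\setminus\{+\}$. We also write $\rho$ for the product measure on each power of $\Sigma$.

A *template* is a triple of sets $\Omega_1,\Omega_2,\Omega_3\subseteq\Sigma^3$. Its *cost* is $\sum_i(1-\rho(\Omega_i))$.

A template prescribes omitted constraints in any finite complete graph $F$ with signs in $\Sigma$ and a vertex partition into classes $W_1,W_2,W_3$. For $(v_1,v_2,v_3)\in W_1\times W_2\times W_3$, the constraint on this triple with pivot $v_i$ is omitted if

$$(\sigma_{v_1v_2},\sigma_{v_1v_3},\sigma_{v_2v_3})\in\Omega_i.$$

All other constraints are kept. The template is *sound* if no such $F$ contains a chain.

Templates resemble the palettes of extremal hypergraph theory [11]. We extract one by means of Lebesgue density points, a device used by Elek and Szegedy [4] for the hypergraph removal lemma. We rely on the following result of Aldous and Hoover; see [5] and [7, Chapter 7].

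**Representation theorem** *Let $(X_{abc})_{a,b,c\ge1}$ be a random array with values in a finite set. Suppose its law is invariant under separate permutations of the three indices. Then there is a measurable function $f$ on $[0,1]^8$ such that the array has the same law as*

$$f(\xi,\xi^1_a,\xi^2_b,\xi^3_c,\xi^{12}_{ab},\xi^{13}_{ac},\xi^{23}_{bc},\xi^{123}_{abc}),$$

*where all the $\xi$-variables are independent and uniform on $[0,1]$.*

**Lemma 5** *Let $S_n$ be exact sets for a quasirandom sequence of patterns, with $|S_n|/\binom n3\to\lambda$. Then some sound template has cost at most $\lambda$.*

**Proof** *Step 1: a limit array.* Sample vertices $v^i_a\in V$, for $i=1,2,3$ and $a\ge1$, independently and uniformly. Let $X^{(n)}_{abc}$ record the three signs on $(v^1_a,v^2_b,v^3_c)$ and which of its three constraints belong to $S_n$. We use arbitrary conventions for repeated vertices. Among finitely many samples, a repetition has probability $o(1)$.

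Along a subsequence, these arrays converge in law to an array $X$. It has the required invariance, so we represent it by a function $f$.

We use one consequence of (1) twice. Let $u,v$ be two of the samples. Let $\mathcal E$ be a finite intersection of events determined by the samples, none of which depends on both $u$ and $v$. Given all other samples, $\mathcal E$ has the form $\{u\in A,\ v\in B\}$. Hence

$$\Pr(\mathcal E\text{ and }\sigma_{uv}=\alpha)=\rho_\alpha\Pr(\mathcal E)+o(1).\tag{4}$$

*Step 2: signs in the limit.* By repeated use of (4), the signs of distinct pairs in $X$ are independent with distribution $\rho$.

The entries $X_{111}$ and $X_{112}$ record the same sign between classes 1 and 2. They are conditionally independent given $(\xi,\xi^1_1,\xi^2_1,\xi^{12}_{11})$. This sign is therefore almost surely a function $g_{12}$ of these four variables. Define $g_{13}$ and $g_{23}$ in the same way.

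For a sign $\alpha$, let $h(\xi,y,z)$ be the measure of $\{t:g_{12}(\xi,y,z,t)=\alpha\}$ minus $\rho_\alpha$. Independence of the signs on a 4-cycle gives

$$\iiint\Bigl(\int h(\xi,y,z)\,h(\xi,y',z)\,dz\Bigr)^2dy\,dy'\,d\xi=0.$$

For almost every $\xi$, the integral operator $T$ with kernel $h(\xi,\cdot,\cdot)$ thus satisfies $TT^*=0$. So $h=0$ almost everywhere. The same holds for $g_{13}$ and $g_{23}$.

*Step 3: choice of the template.* Choose $\zeta,\zeta^1,\zeta^2,\zeta^3,\zeta^{123}$ independently and uniformly in $[0,1]$. Then, independently for each $i<j$ and $\alpha\in\Sigma$, choose $\zeta^{ij}_\alpha$ uniformly in

$$\{t:g_{ij}(\zeta,\zeta^i,\zeta^j,t)=\alpha\}.$$

By Step 2, this set almost surely has measure $\rho_\alpha$. For $\tau=(\alpha,\beta,\gamma)\in\Sigma^3$, put

$$Z_\tau=(\zeta,\zeta^1,\zeta^2,\zeta^3,\zeta^{12}_\alpha,\zeta^{13}_\beta,\zeta^{23}_\gamma,\zeta^{123}).$$

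The law of $Z_\tau$ is that of a uniform point of $[0,1]^8$ conditioned on having sign triple $\tau$.

Put $\tau$ in $\Omega_i$ if $f(Z_\tau)$ omits the constraint with pivot in class $i$. The expected cost of this template is the expected number of constraints kept in $X_{111}$, which is $\lambda$.

Almost surely, each $f(Z_\tau)$ has sign triple $\tau$, each $Z_\tau$ is interior to the cube, and each $Z_\tau$ is a Lebesgue density point of its level set $f^{-1}(f(Z_\tau))$. Fix an outcome with these properties and with cost at most $\lambda$.

*Step 4: soundness.* Suppose the template creates a chain in some $F$. Number the vertices of each class of $F$ by $1,2,\dots$, and consider only the corresponding entries of $X$. Condition on the following event of positive probability:

- $\xi$, each $\xi^i_a$, and each $\xi^{123}_{abc}$ are within $\delta$ of $\zeta$, $\zeta^i$, and $\zeta^{123}$, respectively;
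- each $\xi^{ij}_{ab}$ is within $\delta$ of $\zeta^{ij}_\alpha$, where $\alpha$ is the sign of the corresponding edge of $F$.

For a triple $(a,b,c)$ with signs $\tau$ in $F$, the argument of $f$ is now uniform on a small cube centered at $Z_\tau$. Thus $X_{abc}=f(Z_\tau)$ with conditional probability tending to 1 as $\delta\to0$. Hence these finitely many equalities hold simultaneously with positive probability. For $X^{(n)}$, their probability tends to this positive value.

Each equality involves only one sample from each class. By (4), we can also impose the signs of $F$ inside the classes, one edge at a time, and the limiting probability stays positive.

For large $n$ in the subsequence, we obtain a sign-preserving injection of $F$ into $V$. It maps every constraint omitted by the template to one omitted from $S_n$. Thus $S_n$ admits a chain, contrary to Lemma 3. □

### 4.4 The leading term

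Fix a sound template. We first consider one pivot class, with $m$ in that class and $s,t$ in the other two classes in a fixed order. Let $D_\gamma\subseteq\Sigma^2$ be the set of pairs $(\sigma_{sm},\sigma_{mt})$ for which $(s,t;m)$ is omitted when $\sigma_{st}=\gamma$.

**Lemma 6** *Let $\gamma\in\Sigma\setminus\{-\}$, $\omega=\rho(D_-)$, and $c=1-\rho(D_\gamma)$. Then $\omega\le r$ and $p\omega\le rc$.*

**Proof** All chains in this proof have three blocks, one in each class, with positive edges inside the blocks. The first block is $\{s\}$ or $\{s,s'\}$, and the last is $\{t\}$ or $\{t,t'\}$. The edge $st$ is negative, and any other edges between these two blocks have sign $\gamma$. We describe a middle vertex $m$ by

$$[\sigma_{sm},\sigma_{s'm}\mid\sigma_{mt},\sigma_{mt'}],$$

leaving out the entries of absent vertices.

If $D_-$ contained both $(+,\beta)$ and $(\alpha,+)$, the middle vertices $[+\mid\beta]$ and $[\alpha\mid+]$ would give a chain. Exchanging the outer classes if necessary, we assume $D_-\subseteq\Sigma'\times\Sigma$. In particular, $\omega\le r$.

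Put

$$P=\{\beta:(+,\beta)\in D_\gamma\},\qquad R=\{\alpha:(\alpha,+)\in D_\gamma\}.$$

If $R=\emptyset$, then $c\ge p$ and we are done. So fix $\alpha_1\in R$.

*Case 1: $D_-$ contains a pair $(\alpha_0,+)$.* No $(\alpha,\beta)\in D_-$ has $\beta\in P$. Otherwise $[\alpha,+\mid\beta]$ and $[\alpha_0,\alpha_1\mid+]$ give a chain. Hence $\omega\le r(1-\rho(P))$. Since $c\ge p(1-\rho(P))$, the claim follows.

*Case 2: $D_-\subseteq\Sigma'\times\Sigma'$ and $p\le\frac12$.* Suppose $D_-\cap D_\gamma$ contains $(\alpha,\beta)$ with $\beta\in P$ and also $(\alpha',\beta')$ with $\alpha'\in R$. Then $[\alpha,+\mid\beta,\beta]$ and $[\alpha',\alpha'\mid\beta',+]$ give a chain. This case is symmetric in the outer classes, so we may assume that no pair of the first kind exists.

For each $\beta$, let

$$\omega_\beta=\rho\{\alpha:(\alpha,\beta)\in D_-\},\qquad c_\beta=\rho\{\alpha:(\alpha,\beta)\notin D_\gamma\}.$$

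If $\beta\notin P$, then $\omega_\beta\le r$ and $c_\beta\ge p$. If $\beta\in P$, then $\omega_\beta\le c_\beta$, and we have $p\le r$. In both situations $p\omega_\beta\le rc_\beta$. Averaging over $\beta$ proves the claim.

*Case 3: $D_-\subseteq\Sigma'\times\Sigma'$ and $p>\frac12$.* If $(+,+)\notin D_\gamma$, then $p\omega\le pr^2\le rp^2\le rc$.

Otherwise $D_-$ contains no $(\alpha,\beta)\in R\times P$, since the single middle vertex $[\alpha,+\mid\beta,+]$ would give a chain. Thus $\omega\le r(2-\rho(R)-\rho(P))$. The sets $(\Sigma\setminus R)\times\{+\}$ and $\{+\}\times(\Sigma\setminus P)$ are disjoint and avoid $D_\gamma$. Hence $c\ge p(2-\rho(R)-\rho(P))$, and the claim follows. □

Next we relate the three pivot classes. For class $i$, let $c_i$ be the minimum of $1-\rho(D_\gamma)$ over $\gamma\in\Sigma\setminus\{-\}$, and let $\gamma_i$ attain it.

**Lemma 7** *It holds that $c_1+c_2+c_3\ge2p$.*

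**Proof** For $\{i,j,k\}=\{1,2,3\}$, let $D_{ij}$ be the set $D_{\gamma_i}$ of pivot class $i$, written with the sign toward class $j$ first. Thus $D_{ik}$ is the transpose of $D_{ij}$. Put $P_{ij}=\{\beta:(\beta,+)\in D_{ij}\}$.

We claim that each pair $\{i,j\}$ satisfies at least one of the following:

(a) $P_{ij}\cap P_{ji}=\emptyset$;

(b) $D_{ij}\cap(P_{ji}\times P_{ik})=\emptyset$;

(c) $D_{ji}\cap(P_{ij}\times P_{jk})=\emptyset$.

Otherwise, choose elements $\beta_0$, $(\beta,\alpha)$, and $(\beta',\alpha')$ of these three intersections. Take $u,u'\in W_i$, $v,v'\in W_j$, and $s,t\in W_k$, with signs

$$\begin{gathered}
\sigma_{su}=\sigma_{tv}=\sigma_{uu'}=\sigma_{vv'}=\sigma_{u'v'}=+,\qquad\sigma_{st}=-,\\
\sigma_{su'}=\alpha,\quad\sigma_{tv'}=\alpha',\quad\sigma_{uv}=\beta_0,\quad\sigma_{u'v}=\beta,\quad\sigma_{uv'}=\beta',\\
\sigma_{sv}=\sigma_{sv'}=\gamma_i,\qquad\sigma_{tu}=\sigma_{tu'}=\gamma_j.
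\end{gathered}$$

Consider the blocks $\{s\},\{u,u'\},\{v,v'\},\{t\}$. For pivots $u,u'$, condition (iv) requires $(\beta_0,+),(\beta',+),(\beta,\alpha),(+,\alpha)\in D_{ij}$. For pivots $v,v'$, it requires $(\beta_0,+),(\beta,+),(\beta',\alpha'),(+,\alpha')\in D_{ji}$. All eight memberships hold, so we have a chain. This contradiction proves the claim.

Let $\varepsilon_i=0$ if $(+,+)\in D_{ij}$, and $\varepsilon_i=1$ otherwise. Put

$$y_{ij}=\rho(\Sigma'\setminus P_{ij})/r,\qquad z_i=\rho\bigl((\Sigma'\times\Sigma')\setminus D_{ij}\bigr)/r^2.$$

Then

$$c_i=p^2\varepsilon_i+pr(y_{ij}+y_{ik})+r^2z_i.\tag{5}$$

Conditions (a), (b), and (c) imply, respectively,

$$y_{ij}+y_{ji}\ge1,\qquad z_i\ge(1-y_{ji})(1-y_{ik}),\qquad z_j\ge(1-y_{ij})(1-y_{jk}).\tag{6}$$

Let $Y$ be the sum of the six numbers $y_{ij}$.

*Case 1: some $\varepsilon_i$ is zero, say $\varepsilon_1=0$.* Then $+\in P_{12}\cap P_{13}$. Let $\{j,k\}=\{2,3\}$ and consider the pair $\{1,j\}$.

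If (a) holds, then $\varepsilon_j=1$ and $y_{1j}+y_{j1}\ge1$. If (a) fails, any $\beta_0\in P_{1j}\cap P_{j1}$ gives a pair $(\beta_0,+)$ violating (b). So (c) holds. This forces $P_{jk}=\emptyset$, because any $\alpha'\in P_{jk}$ would give a pair $(+,\alpha')$ violating (c). Hence $\varepsilon_j=1$ and $y_{jk}=1$.

Either way, $\varepsilon_j=1$ and $y_{1j}+y_{j1}+y_{jk}\ge1$. Summing over $j=2,3$ gives $Y\ge2$. By (5), $\sum_ic_i\ge2p^2+2pr=2p$.

*Case 2: all $\varepsilon_i$ equal 1.* If $Y\ge2$, we are done by (5). Otherwise put $h=1-Y/2>0$. We show that some $z_i$ is at least $h^2$.

Suppose all six numbers are at most $Y/2$. Since $Y<2$, some pair violates (a), and (6) gives the bound.

Otherwise, by symmetry, let $y_{21}>Y/2$. The other five numbers sum to less than $Y/2<1$, so $\{1,3\}$ violates (a). The two product bounds in (6) for this pair do not involve $y_{21}$, and the bound follows again.

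Now (5) gives

$$\sum_ic_i\ge3p^2+pr(2-2h)+r^2h^2=2p+(p-rh)^2\ge2p.\qquad\square$$

We can now prove our first main theorem.

**Theorem 1** *Fix $p,q>0$ with $p+q\le1$. For every quasirandom sequence of sign patterns, and with high probability in the random model,*

$$\mu(\sigma)=\bigl(\min\{3p,\ 2p+q\}+o(1)\bigr)\binom n3.$$

*This size is attained by $\mathrm{ACP}^*(G)$ if $p\le q$, and by $\mathrm{OP}^*(G)$ if $p\ge q$.*

**Proof** By Lemma 1, the maximum in (1) divided by $n^2$ tends to zero in probability. It therefore suffices to treat quasirandom sequences. The upper bounds are (3) and Lemma 4.

For the lower bound, we apply Lemma 5 to a subsequence attaining the lower limit of $\mu(\sigma)/\binom n3$. It remains to bound the cost of a sound template. Let $\omega_i=\rho(D_-)$ for pivot class $i$. This class contributes at least

$$\kappa_i=q(1-\omega_i)+(1-q)c_i.$$

If $p\le q$, Lemma 6 gives $c_i\ge p\omega_i/r$ and $\omega_i\le r$. Hence

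$$\kappa_i\ge q-\frac{q-p}{r}\,\omega_i\ge p,$$

and the cost is at least $3p$.

If $p>q$, Lemma 6 gives $\omega_i\le rc_i/p$. Hence

$$\kappa_i\ge q+\frac{p-q}{p}\,c_i.$$

By Lemma 7, the cost is at least $3q+2(p-q)=2p+q$. □

Without zero edges, $\mathrm{RP}(G)$ has $(3p(2-p)+o(1))\binom n3$ constraints with high probability. Theorem 2 of [8] gives the ratio $1/(2-p)$ for $\mathrm{CP}(G)$ against it. We obtain the best possible ratio.

**Corollary 1** *In the random model with $0<p<1$ and $q=1-p$, the ratio $\mu(\sigma)/|\mathrm{RP}(G)|$ converges in probability to*

$$\frac1{2-p}\quad\text{if }p\le\tfrac12,\qquad\qquad\frac{1+p}{3p(2-p)}\quad\text{if }p\ge\tfrac12.$$

### 4.5 Second-order optimality of ACP\*(G)

The error term of Theorem 1 is too large to distinguish $\mathrm{ACP}^*(G)$ from $\mathrm{CP}^*(G)$. We now give a finer argument under the assumption $q(2-p)>1$, that is, $1-q<(1-p)q$.

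Fix $0<\eta<\min\{p,q\}$ so small that $\theta=1-p-\eta$ satisfies $1-q+\eta\le\theta(q-\eta)$. Let $L=O(\log n)$ be as in Lemma 1, and assume the conclusion of that lemma. It has three immediate consequences.

(R1) Any two sets of size at least $L$ are joined by a positive edge.

(R2) If $|Z|\ge L$, fewer than $L$ vertices $s$ satisfy $|Z\setminus N(s)|<\theta|Z|$.

(R3) Inside any set of size at least $L$, the number of non-negative edges is at most $\theta$ times the number of negative edges.

Fix an exact set $S$. For each edge $st$, split $V\setminus\{s,t\}$ into the kept pivots $K_{st}=\{m:(s,t;m)\in S\}$ and the omitted pivots $O_{st}$. Define the *gain* of the edge as $g_{st}=b_{st}-|K_{st}|$. By (2),

$$|\mathrm{ACP}^*(G)|-|S|=\sum_{s<t}g_{st},\qquad|O_{st}\cap N(s)|\ge g_{st},\qquad|O_{st}\cap N(t)|\ge g_{st}.\tag{7}$$

Let $st$ be negative. By (R1) and Example 1, one of $O_{st}\cap N(s)$ and $O_{st}\cap N(t)$ has fewer than $L$ elements. Name the endpoints so that $|O_{st}\cap N(s)|<L$. We call $t$ the *root* of this edge and $d_{st}=|K_{st}\setminus N(s)|$ its *excess*. Then

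$$g_{st}\le L-d_{st}.\tag{8}$$

The next lemma shows that gains on non-negative edges force excess on negative edges.

**Lemma 8** *For an integer $k\ge L$, let $\Gamma_k$ be the set of non-negative edges with gain at least $k$. Let $\nu_k$ be the number of negative edges with excess at least $\theta k-L$. Then $|\Gamma_k|\le\theta\nu_k+4L^2n$.*

**Proof** In the graph $(V,\Gamma_k)$, repeatedly delete a vertex of degree less than $L$. This removes at most $Ln$ edges. Let $U$ be the remaining vertex set. If $U$ is empty, we are done. Otherwise $|U|>L$.

Fix $t\in U$ and choose $L$ of its neighbors in $\Gamma_k$. For each chosen neighbor $s'$, use (7) to choose $k$-element sets

$$X_{s'}\subseteq O_{s't}\cap N(s'),\qquad Y_{s'}\subseteq O_{s't}\cap N(t).$$

Call $s$ *exceptional* for $t$ if it has no positive edge to a chosen neighbor, or if $|Z\setminus N(s)|<\theta k$ for one of these $2L$ sets $Z$. By (R1) and (R2), at most $L+2L^2\le3L^2$ vertices are exceptional.

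Let $st$ be a negative edge with root $t$, where $s$ is not exceptional. Take a chosen neighbor $s'\in N(s)$. Suppose both $X_{s'}\cap O_{st}$ and $Y_{s'}\cap O_{st}$ have at least $L$ elements. By (R1), a positive edge $mm'$ joins them. Then $\{s,s'\},\{m,m'\},\{t\}$ is a chain, which is impossible.

So some $Z\in\{X_{s'},Y_{s'}\}$ satisfies $|Z\cap O_{st}|\le L-1$. This set does not contain $t$, although it may contain $s$. Hence $|Z\setminus K_{st}|\le L$, and

$$d_{st}\ge|Z\setminus N(s)|-L\ge\theta k-L.$$

It follows that $U$ contains at most $\nu_k+3L^2n$ negative edges. By (R3), $|\Gamma_k|\le Ln+\theta(\nu_k+3L^2n)$, which proves the lemma. □

**Theorem 2** *Fix $p,q>0$ with $p+q\le1$ and $q(2-p)>1$. In the random model, with high probability,*

$$|\mathrm{ACP}^*(G)|-O(n^2\log^2n)\le\mu(\sigma)\le|\mathrm{ACP}^*(G)|.$$

**Proof** The upper bound holds because $\mathrm{ACP}^*(G)$ is exact. For the lower bound, a negative edge with excess $d$ is counted in $\nu_k$ for at most $(d+L)/\theta$ values of $k$. Every gain is at most $n$, so Lemma 8 gives

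$$\sum_{\sigma_{st}\ne-}g_{st}\le Ln^2+\sum_{k=L}^n|\Gamma_k|\le\sum_{\sigma_{st}=-}(d_{st}+L)+5L^2n^2.$$

When we add (8) over all negative edges, the excesses cancel. By (7), every exact set $S$ satisfies $|\mathrm{ACP}^*(G)|-|S|\le6L^2n^2$. □

**Corollary 2** *Under the assumptions of Theorem 2, with high probability,*

$$\mu(\sigma)=\frac p2\,n^3-(1+o(1))\,\frac{\sqrt{p(1-p)}}{2\sqrt\pi}\,n^{5/2}.$$

**Proof** As observed in [8], each $b_{st}$ is the minimum of two independent binomial variables with parameters $n-2$ and $p$. By the central limit theorem, with uniform integrability supplied by the variance, its mean is

$$p(n-2)-(1+o(1))\sqrt{np(1-p)/\pi}.$$

Changing one sign changes (2) by at most $2n$. By McDiarmid's inequality, (2) is within $n^2\log n$ of its mean with high probability. Now apply Theorem 2. □

## 5 Comparison of formulations

Table 1 evaluates the asymptotic sizes at several densities. The first and last rows are close to the densities of the coalition structure and protein instances of [8], respectively. The first row also satisfies the assumption of Theorem 2. All entries refer to independent signs; real instances can have correlated signs and admit smaller formulations.

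**Table 1** Limit of the number of constraints divided by $\binom n3$. Bold entries equal the minimum in Theorem 1.

| $p$ | $q$ | $\mathrm{RP}^*(G)$ | $\mathrm{CP}^*(G)$, $\mathrm{ACP}^*(G)$ | $\mathrm{OP}^*(G)$ |
|---|---|---|---|---|
| 0.05 | 0.90 | 0.29 | **0.15** | 1.00 |
| 0.50 | 0.50 | 2.25 | **1.50** | **1.50** |
| 0.75 | 0.25 | 2.81 | 2.25 | **1.75** |
| 0.06 | 0.02 | 0.35 | 0.18 | **0.14** |

Theorem 1 also shows the value of knowing the magnitudes. For independent weights in $\{-1,1\}$, the perturbed formulation of Sukegawa [12] keeps about $3p^2\binom n3$ constraints. If $p<(1+\sqrt{13})/6\approx0.77$, no set that is exact for all weights with the same signs can match this size. For larger $p<1$, the formulation $\mathrm{OP}^*(G)$ is the smaller one.

## 6 Conclusions

We determined the asymptotically smallest number of transitivity constraints in a sign-based formulation of a CPP, for independent signs with any fixed $p,q>0$. The starred formulations of Koshimura et al. have the optimal leading term when $p\le q$, and the ordered formulation has it when $p\ge q$. When $q(2-p)>1$, their adaptive formulation also has the optimal second-order term.

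We have not determined the second-order term when $q(2-p)\le1$. In particular, it remains open whether Theorem 2 extends to all $p<q$. Our results concern the number of constraints, and we have not measured solver running times.

## References

1. Ales, Z., Knippel, A., & Pauchet, A. (2014). On the polyhedron of the K-partitioning problem with representative variables. arXiv:1411.6283.
2. Demaine, E. D., Emanuel, D., Fiat, A., & Immorlica, N. (2006). Correlation clustering in general weighted graphs. *Theoretical Computer Science*, 361, 172–187.
3. Dinh, T. N., & Thai, M. T. (2015). Toward optimal community detection: From trees to general weighted networks. *Internet Mathematics*, 11(3), 181–200.
4. Elek, G., & Szegedy, B. (2012). A measure-theoretic approach to the theory of dense hypergraphs. *Advances in Mathematics*, 231, 1731–1772.
5. Hoover, D. N. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study, Princeton.
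6. Grötschel, M., & Wakabayashi, Y. (1989). A cutting plane algorithm for a clustering problem. *Mathematical Programming*, 45, 59–96.
7. Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.
8. Koshimura, M., Watanabe, E., Sakurai, Y., & Yokoo, M. (2022). Concise integer linear programming formulation for clique partitioning problems. *Constraints*, 27, 99–115.
9. Miyauchi, A., & Sukegawa, N. (2015). Redundant constraints in the standard formulation for the clique partitioning problem. *Optimization Letters*, 9(1), 199–207.
10. Miyauchi, A., Sonobe, T., & Sukegawa, N. (2018). Exact clustering via integer programming and maximum satisfiability. In *Proceedings of the 32nd AAAI Conference on Artificial Intelligence* (pp. 1387–1394).
11. Reiher, C. (2019). Extremal problems in uniformly dense hypergraphs. arXiv:1901.04027.
12. Sukegawa, N. (2026). On the redundancy of transitivity constraints in the clique partitioning problem. arXiv:2605.01481.
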